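\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Zr}{\mathbb{Z}_r}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}

\title{A Short Proof of Arrow-Type Impossibility\\
for Modal Judgments on Cyclic Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logical dependence among issues can force a group to copy the judgments of one member.
Nagai and Ono showed that this happens for modal agendas in one propositional variable, on two families of cyclic Kripke frames.
Their frames are given by coprime integers $r,k$ with $1\le k<r/3$ and a set of residues $A$ modulo $r$ with $\{0,k\}\subseteq A\subseteq[0,k]$, which is symmetric in the second family.
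We give a short, self-contained proof of their theorem.
One implication and four valuations, each omitting at most one world, show that the agenda is minimally connected and strongly path-connected.
The same implication, applied to one profile with two coalitions as parameters, shows directly that Unanimity and Positive-Negative Neutrality force dictatorship.
The method also extends the latter conclusion.
For coprime $r>k\ge1$ and any nonempty proper set $A$ of residues, still symmetric in the second family, these axioms force dictatorship exactly when $A-A$ generates the cyclic group.
\end{abstract}

\section{Introduction}

Why should a group that votes only on what is necessary or possible end up with a dictator?
For factual propositions, the source of the trouble is familiar.
Majorities can accept two premises and reject their conjunction \cite{KS}, and this failure is not peculiar to majority voting \cite{LP}.
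General theorems describe the patterns of logical dependence under which an analogue of Arrow's theorem holds \cite{DL,DH}.

Nagai and Ono \cite{NO} found such patterns in agendas whose formulas are all modal.
Their formulas are strings of modal operators applied to one variable, and they are evaluated on a frame built from a cycle and a set $A$ of its points.
Each formula turns out to say that the variable is true throughout a translate of $A$.
Their proof characterizes consistency by a covering condition, introduces pointed minimal covers, constructs such covers, and converts them into connectivity properties of the agenda.
A separate ultrafilter argument then leads from connectivity to dictatorship.

Our starting point is that very few valuations matter.
Make the variable true everywhere except at one world, which we call a \emph{hole}.
The false issues are then exactly those whose translates contain the hole, so no consistency problem has to be solved.
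Three positions of the hole, together with the valuation that has no hole, give both connectivity properties.
Two of these positions also let us control the voters.
If one hole is placed outside a coalition $X$ and another outside a coalition $Y$, then a single implication has premises supported by $X$, by $Y$ or by everybody, and a conclusion supported by $X\cap Y$.
This leads to a dictator without passing through connectivity.

The theorem, the translation of formulas into translates, and the local configuration of translates that we use are due to \cite{NO}.
Reasoning with winning coalitions is classical \cite{Arrow,KiSo}.
We reprove everything we need, and Appendix~\ref{app:related} gives detailed credits.

\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}
\item \textbf{Impossibility frames from four valuations.}
We prove the main theorem of \cite{NO} under its original hypotheses: $r,k$ are coprime, $1\le k<r/3$, $\{0,k\}\subseteq A\subseteq[0,k]$, and $A$ is $k$-symmetric for the second frame.
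A truth table with four rows replaces the covering theory.
(Theorem~\ref{th:main}(a))
\item \textbf{Dictatorship from one profile.}
Under the same hypotheses, we derive dictatorship from Unanimity and Positive-Negative Neutrality using that table alone, with no general criterion about connected agendas.
(Theorem~\ref{th:main}(b))
\item \textbf{An exact condition for dictatorship.}
Keeping coprimality and the symmetry for the second frame, we allow any nonempty proper set $A$.
The two axioms then force dictatorship if and only if $A-A$ generates the cyclic group.
This extension is not needed for Theorem~\ref{th:main}.
(Theorem~\ref{th:general})
\end{enumerate}

\section{Preliminaries}\label{sec:pre}
The setting is that of \cite{NO}.
Subsection~\ref{sub:modal} describes the frames and agendas, and Subsection~\ref{sub:ja} the aggregation problem.

\subsection{Modal logic}\label{sub:modal}

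\paragraph{Formulas and semantics.}
A Kripke frame is a set $W$ of worlds with a relation $R\subseteq W\times W$.
Given a valuation $V\subseteq W$, the variable $p$ is true at $w$ when $w\in V$.
The formula $\Box\Phi$ is true at $w$ when $\Phi$ is true at every $R$-successor of $w$, and $\Diamond\Phi$ is true at $w$ when $\Phi$ is true at some $R$-successor.
Negation is classical, and double negations are cancelled.

\paragraph{The two frames and their agendas.}
Throughout, $r>k\ge1$ are coprime integers and $A$ is a nonempty subset of $\Zr=\mathbb{Z}/r\mathbb{Z}$.
We write $[a,b]$ for the set of residues of $a,a+1,\dots,b$.
The set $A$ is \emph{$k$-symmetric} if $k-A\subseteq A$.
Each frame comes with an evaluation world $w_0$ and a sequence of formulas $\Phi_0,\Phi_1,\dots$.
\begin{enumerate}
\item \emph{Frame 1.} The worlds are $\{x\}\sqcup\Zr$.
The successors of $x$ are the elements of $A$, and the only successor of $w\in\Zr$ is $w+k$.
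Here $w_0=x$ and $\Phi_j=\Box^{j+1}p$.
\item \emph{Frame 2.} The worlds are $\Zr$, and the successors of $w$ are the elements of $A+w$.
Here $w_0=0$ and $\Phi_j=(\Box\Diamond)^j\Box p$.
For this frame we always assume that $A$ is $k$-symmetric.
\end{enumerate}
In both cases the \emph{agenda} is $\Gamma=\{\Phi_j,\lnot\Phi_j\}_{j\ge0}$, and truth means truth at $w_0$.
As in \cite{NO}, formulas that are true under the same valuations are identified.
The arguments below apply to any choice of representatives.

\subsection{Judgment aggregation}\label{sub:ja}

\paragraph{Judgment sets and profiles.}
A subset of $\Gamma$ is \emph{consistent} if some valuation makes all its members true.
It is \emph{rational} if, in addition, it contains one formula from each pair $\Phi,\lnot\Phi$.
Thus the rational sets are the sets of agenda formulas true under a valuation, and they are closed under entailment within $\Gamma$.
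Let $\J$ be the family of rational sets, and let $N=\{1,\dots,n\}$, $n\ge2$, be the set of individuals.
A \emph{profile} is a map $f\colon N\to\J$.
Individual $i$ \emph{holds} $V$ if $f(i)$ is the set of agenda formulas true under $V$.
The \emph{support} of $\Phi$ is $f^{-1}(\Phi)=\{i\mid\Phi\in f(i)\}$.

\paragraph{Axioms.}
An \emph{aggregation rule} is a map $F\colon\J^N\to\J$.
We consider two axioms, each required for all profiles $f,g$ and all $\Phi\in\Gamma$.
\begin{description}
\item[Unanimity.] A formula with support $N$ under $f$ belongs to $F(f)$.
\item[Positive-Negative Neutrality.] Whenever $f^{-1}(\Phi)=g^{-1}(\lnot\Phi)$, we have $\Phi\in F(f)$ if and only if $\lnot\Phi\in F(g)$.
\end{description}
The rule is \emph{dictatorial} if some $d\in N$ satisfies $F(f)=f(d)$ for every $f$.

\paragraph{Impossibility frames.}
An inconsistent set is \emph{minimally inconsistent} if its proper subsets are consistent.
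The agenda is \emph{minimally connected} if it contains such a set with at least three elements.
For unnegated $\Phi,\Psi\in\Gamma$, write $\Phi<_0\Psi$ if some $\Gamma_0\subseteq\Gamma$ makes $\Gamma_0\cup\{\Phi,\lnot\Psi\}$ minimally inconsistent and $\Gamma_0\cup\{\lnot\Phi,\Psi\}$ consistent.
The agenda is \emph{strongly path-connected} if a chain of $<_0$-steps leads from any unnegated formula to any other.
When the agenda has both properties, the frame is called an \emph{impossibility frame} under $\Gamma$.

\section{Two preparatory reductions}\label{sec:red}
We first describe the formulas by translates of $A$, and then describe a rule by its winning coalitions.
Both steps use only the standing assumptions of Section~\ref{sec:pre}.

\subsection{From modal formulas to translates}
For $w\in\Zr$, let $P_w$ be the statement $A+w\subseteq V$.

\begin{lemma}\label{lem:translate}
On either frame, $\Phi_j$ is equivalent to $P_{jk}$.
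Hence $\Gamma=\{P_w,\lnot P_w\}_{w\in\Zr}$.
\end{lemma}

\begin{proof}
On Frame 1, the worlds reached from $x$ in exactly $j+1$ steps form $A+jk$.

On Frame 2, $\Box\Diamond\Box\Phi$ is true at $w$ when
\[
\forall a\in A\ \ \exists b\in A\ \ \forall c\in A:\quad \Phi\text{ is true at }w+a+b+c .
\]
Taking $c=k-b$ shows that this implies $\Box\Phi$ at $w+k$.
Taking $b=k-a$ shows the converse.
Applying this $j$ times, $\Phi_j$ is true at $0$ exactly when $\Box p$ is true at $jk$, that is, when $A+jk\subseteq V$.

Finally, the multiples of $k$ exhaust $\Zr$ because $r$ and $k$ are coprime.
\end{proof}

The two frames can now be treated together, with valuations $V\subseteq\Zr$.

\subsection{From rules to winning coalitions}

\begin{lemma}\label{lem:winning}
Let $F$ satisfy Unanimity and Positive-Negative Neutrality.
For each $w\in\Zr$ there is a family $\U_w$ of coalitions, containing $N$ but not $\varnothing$, such that
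\[
\Phi\in F(f)\iff f^{-1}(\Phi)\in\U_w
\qquad\text{for all $f$ and $\Phi\in\{P_w,\lnot P_w\}$.}
\]
If all the $\U_w$ equal one family $\U$ that is closed under intersection, then $F$ is dictatorial.
\end{lemma}

\begin{proof}
Let $f_X$ be the profile in which the members of $X$ hold $\Zr$ and the others hold $\varnothing$.
Put $\U_w=\{X\mid P_w\in F(f_X)\}$.
If $\lnot P_w$ has support $X$ under $g$, neutrality for the pair $f_X,g$ gives $\lnot P_w\in F(g)\Leftrightarrow X\in\U_w$.
One such $g$ is $f_{N\setminus X}$.
Comparing it with any $f$ under which $P_w$ has support $X$ gives $P_w\in F(f)\Leftrightarrow X\in\U_w$.
Unanimity gives $N\in\U_w$ and $\varnothing\notin\U_w$.

For the last claim, the intersection of all members of $\U$ lies in $\U$, so it contains an individual $d$.
This $d$ supports every collectively accepted formula.
Thus $F(f)\subseteq f(d)$, and equality holds because both sets are rational.
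\end{proof}

\section{Impossibility from one implication}\label{sec:main}
We now prove the main result.
Part (a) is Theorem~3 of \cite{NO}, and part (b) is the dictatorship statement obtained there by combining Theorems~2 and~3.

\begin{theorem}\label{th:main}
Let $r,k$ be coprime with $1\le k<r/3$, and let $\{0,k\}\subseteq A\subseteq[0,k]$.
Take Frame 1, or Frame 2 with $A$ $k$-symmetric, together with its agenda $\Gamma$.
\begin{enumerate}
\item[\textup{(a)}] The frame is an impossibility frame under $\Gamma$.
\item[\textup{(b)}] Every aggregation rule satisfying Unanimity and Positive-Negative Neutrality is dictatorial.
\end{enumerate}
\end{theorem}

Both parts come from the next lemma.
Put $\Delta_w=\{P_{w-k},\dots,P_{w-1}\}$.

\begin{lemma}\label{lem:table}
Under the hypotheses of Theorem~\ref{th:main}, for every $w\in\Zr$,
\begin{equation}\label{eq:imp}
\Delta_w\cup\{P_{w+k}\}\ \text{ entails }\ P_w,
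\end{equation}
and the following table is correct (the dash marks an entry that is not needed).
\begin{center}\upshape
\begin{tabular}{clccc}
\toprule
Row & Valuation & $\Delta_w$ & $P_w$ & $P_{w+k}$\\
\midrule
1 & $\Zr$ & all true & true & true\\
2 & $\Zr\setminus\{w\}$ & -- & false & true\\
3 & $\Zr\setminus\{w+k\}$ & all true & false & false\\
4 & $\Zr\setminus\{w+2k\}$ & all true & true & false\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
By translation, take $w=0$.
Since $k\in A$, the statements $P_{-k},\dots,P_{-1}$ put $0,\dots,k-1$ into $V$.
Since $0\in A$, the statement $P_k$ puts $k$ into $V$.
Together they give $A\subseteq[0,k]\subseteq V$, which is \eqref{eq:imp}.

The integers $-k,\dots,2k$ are distinct modulo $r$, because $3k<r$.
The table is then read off from
\[
A+s\subseteq[-k,k-1]\ \ (-k\le s\le-1),\qquad
\{0,k\}\subseteq A\subseteq[0,k],\qquad
\{k,2k\}\subseteq A+k\subseteq[k,2k].\qedhere
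\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) By \eqref{eq:imp}, the set $\Delta_w\cup\{P_{w+k},\lnot P_w\}$ is inconsistent.
Let $M$ be a minimally inconsistent subset of it.
No row of the table satisfies all of $M$.
Hence $M$ contains $\lnot P_w$ by row~1, contains $P_{w+k}$ by row~3, and contains a third formula by row~2.
This proves minimal connectedness.
The set $\Gamma_0=M\setminus\{P_{w+k},\lnot P_w\}$ lies in $\Delta_w$, so row~4 satisfies $\Gamma_0\cup\{\lnot P_{w+k},P_w\}$.
Thus $P_{w+k}<_0P_w$ for every $w$.
As $k$ generates $\Zr$, these steps form a cycle through all the $P_w$, which proves strong path-connectedness.

(b) Take the families $\U_w$ of Lemma~\ref{lem:winning}, and fix $w$ and $X,Y\subseteq N$.
Let individual $i$ hold $\Zr$, with $w$ removed if $i\notin X$ and with $w+k$ removed if $i\notin Y$.
A statement $P_s$ survives both removals exactly when it survives each.
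So rows~2 and~3 give the following supports:
\[
\text{each member of }\Delta_w:\ X\text{ or }N,\qquad
P_{w+k}:\ Y,\qquad
P_w:\ X\cap Y.
\]
The collective judgment is rational, so it respects \eqref{eq:imp}.
Taking $X=N$ gives $\U_{w+k}\subseteq\U_w$.
Going around the cycle, all the $\U_w$ equal one family $\U$.
Taking $X,Y\in\U$ now gives $X\cap Y\in\U$.
By Lemma~\ref{lem:winning}, the rule is dictatorial.
\end{proof}

\section{Dictatorship for arbitrary proper sets $A$}\label{sec:general}
The proof of Theorem~\ref{th:main} is complete.
Its part (b) used the shape of $A$ only to find translates that contain one point and miss another.
A count provides such translates in general, and this yields an exact condition.

\begin{theorem}\label{th:general}
Let $r>k\ge1$ be coprime and $\varnothing\ne A\subsetneq\Zr$.
Take Frame 1, or Frame 2 with $A$ $k$-symmetric, together with its agenda.
Every rule satisfying Unanimity and Positive-Negative Neutrality is dictatorial if and only if $A-A=\{a-b\mid a,b\in A\}$ generates $\Zr$.
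\end{theorem}

\begin{proof}
Call $s,t\in\Zr$ \emph{twins} if they lie in the same translates of $A$, that is, if $s-A=t-A$.
Each point lies in $A+w$ for exactly $|A|$ values of $w$.
Therefore, if $u$ and $t$ are not twins, some translate contains $u$ and misses $t$.

Suppose that $A-A$ generates $\Zr$ and that $F$ satisfies the axioms.
We check the two conditions in Lemma~\ref{lem:winning}.
In each profile below, $V$ denotes a valuation satisfying the collective judgment.

\emph{The families coincide.}
Let $t\in(A+v)\cap(A+v')$ and $X\in\U_v$.
Let the members of $X$ hold $\Zr$ and the others hold $\Zr\setminus\{t\}$.
The group accepts $P_v$, so $V$ contains $t$ and its twins.
Any other point lies in a translate missing $t$, and hence lies in $V$ by Unanimity.
So $V=\Zr$, and the group accepts $P_{v'}$, whose support is $X$.
By symmetry, $\U_v=\U_{v'}$ whenever the two translates meet, that is, whenever $v-v'\in A-A$.
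Thus all the families equal one family $\U$.

\emph{The family is closed under intersection.}
Some $s,t\in A$ are not twins.
Otherwise $A$ would be invariant under translation by $A-A$, and so would equal $\Zr$.
Given $X,Y\in\U$, let $i$ hold $\Zr$, with $s$ removed if $i\notin X$ and $t$ removed if $i\notin Y$.
No point is a twin of both $s$ and $t$, so every point lies in a translate that misses at least one of them.
The corresponding statement has support $X$, $Y$ or $N$, and is accepted.
So $V=\Zr$, and the group accepts $P_0$, whose support is $X\cap Y$.

Conversely, suppose that $A-A$ generates a proper subgroup $H$.
Each translate of $A$ lies in one coset of $H$.
Let individual $1$ decide $P_w$ when $A+w\subseteq H$, and let individual $2$ decide the other issues.
If they hold $V_1$ and $V_2$, the outcome is satisfied by $(V_1\cap H)\cup(V_2\setminus H)$.
This defines a rule, and it satisfies both axioms issue by issue.
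When individual $1$ holds $\Zr$ and all others hold $\varnothing$, the group accepts some but not all of the $P_w$, and so agrees with nobody.
\end{proof}

\begin{example}\label{ex:triangle}
Let $r=3$, $k=1$ and $A=\{0,1\}$.
A rational set contains none, one or all of $P_0,P_1,P_2$.
Name these statements $\Phi,\Psi,\Theta$ in any order.
The only minimally inconsistent set containing $\Phi$ and $\lnot\Psi$ is $\{\Theta,\Phi,\lnot\Psi\}$, and $\{\Theta,\lnot\Phi,\Psi\}$ is also inconsistent.
So $\Phi<_0\Psi$ fails, and neither frame is an impossibility frame.
Theorem~\ref{th:general} nevertheless gives dictatorship.
The direct argument therefore reaches a case that the route through strong path-connectedness does not.
\end{example}

\section{Concluding Remarks}
The impossibility theorem of Nagai and Ono rests on implication \eqref{eq:imp} and on valuations with one or two holes.
Taken one at a time, the holes certify the connectivity of the agenda.
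Distributed among the individuals, they show that all issues have the same winning coalitions and that these coalitions are closed under intersection.
Example~\ref{ex:triangle} shows that the two conclusions can come apart.
We have not determined for which sets $A$, beyond those of Theorem~\ref{th:main}, the frames are impossibility frames.

\appendix
\section{Background and credits}\label{app:related}

\paragraph{The original proof.}
The closest earlier work is \cite{NO}, which contains the only previous proof of Theorem~\ref{th:main} known to us.
Lemma~\ref{lem:translate} is their semantic reduction (their Theorem~1 and the computation in their Section~4), and our proof uses their substitution $a\mapsto k-a$.
The proof of their Proposition~4.4 covers $A$ by $A+k$ and translates lying to the left, and it examines the points $0$, $k$ and $2k$.
Lemma~\ref{lem:table} uses this geometry.
Turning those points into holes removes the need for their covering characterization, for pointed minimal covers, and for the construction and conversion of these covers (their items 4.1--4.4).
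The profile in part (b) replaces the separate propagation and intersection arguments of their Appendix~D.
We neither use nor reprove their criterion for arbitrary impossibility frames, and we do not treat their algorithms.

\paragraph{Winning coalitions.}
The plan of showing that winning coalitions do not depend on the issue, and are closed under intersection, comes from the study of Arrow's theorem \cite{Arrow,KiSo}.
It is standard in judgment aggregation \cite{DL,DH}.
Lemma~\ref{lem:winning} is a form of this argument, and it includes the observation of \cite{NO} that Positive-Negative Neutrality implies independence.

\paragraph{Conjunctions and oligarchies.}
It is well known that conjunctive constraints tend to make winning coalitions closed under intersection.
Examples include truth-functional agendas \cite{NP}, equivalence relations \cite{FR}, and consensus functions on semilattices \cite{Mon,LM}.
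Theorem~\ref{th:general} belongs to this tradition and gives an explicit condition for the present frames.
In particular, the rational sets in Example~\ref{ex:triangle} correspond to the equivalence relations on three objects, whose aggregation is treated in \cite{FR}.

\end{document}
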